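\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}[2]{[\![#1,#2]\!]}
\newenvironment{pf}{\par\noindent\textbf{Proof}: }{\hfill$\square$\par\medskip}

\begin{document}

\title[Hardness for planar Pareto fronts of polynomial size]{NP-hardness of enumeration and implicit $p$-dispersion for planar Pareto fronts of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Implicit $p$-dispersion asks for $p$ well-spread non-dominated points of a bi-objective problem whose Pareto front (PF) is not given. This paper shows that a small PF does not make the task easy. The main result concerns the unconstrained bi-objective knapsack problem, with binary encoded weights and values: its PF can be computed in time polynomial in the sizes of the input and of the PF if and only if $\cP=\NP$. This answers an open question of output-sensitive complexity. The hardness holds even when all points of the PF but at most one are supplied. It extends to bi-objective spanning tree, assignment and fixed-cardinality selection problems. Unless $\NP\subseteq\cP/\mathrm{poly}$, it extends to every class of 0--1 problems with exponentially many feasible solutions and two arbitrary linear objectives. On knapsack PFs of polynomial size, implicit Max-min $p$-dispersion is proven $\NP$-hard for $p=3$, and $\NP$-hard to approximate within any constant factor when $p$ is part of the input. On spanning tree PFs of polynomial size, with $p=3$ and Euclidean distances, none of five dispersion variants has a polynomial-time approximation scheme unless $\cP=\NP$.
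\end{abstract}

\maketitle

\section{Introduction}

A decision maker facing two conflicting objectives usually wants to see a few efficient solutions that differ clearly from one another. The $p$-dispersion problems formalize this request: select $p$ points of the Pareto front (PF) so as to maximize a measure of their mutual distances. Dupin \cite{Dupin} proved that several of these problems are easy once the $n$ points of a planar PF are known. For example, Max-min $p$-dispersion takes $O(pn\log n)$ time, and all five variants he considers take $O(n)$ time for $p=3$. He proposed extending these results to the \emph{implicit} versions, where the input is the optimization problem and the PF is unknown.

One obstacle is familiar: $n$ may be exponential in the size of the input. The natural goal is therefore an algorithm that is fast whenever $n$ is small. Such algorithms would follow from \cite{Dupin} if the PF could be enumerated in \emph{output-polynomial} time, that is, in time polynomial in $n$ and in the input size. For bi-objective shortest paths this is impossible unless $\cP=\NP$ \cite{BEMM}. That proof relies on the freedom to add alternative routes to a graph.

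To our knowledge, the question has remained open for the simplest bi-objective combinatorial problem, where any subset of items may be chosen, its weight is minimized and its value is maximized \cite{Dagstuhl}. The PF of this problem is the one computed by the Nemhauser--Ullmann algorithm for knapsack \cite{NU}. The problem is a special case of most other bi-objective combinatorial problems, so that a negative answer for it applies to them too.

This paper gives that negative answer. From an instance of Subset Sum we construct, in polynomial time, a set of items, a list $E_0$ of points and one more point $y^*$. The PF equals $E_0\cup\{y^*\}$ if the Subset Sum instance has a solution, and equals $E_0$ otherwise. The difficulty is that there are no constraints to work with. Any item added to hide the exponentially many subset sums also creates a translated copy of them. We design auxiliary items such that all copies but one are hidden by local exchanges, while at most one point of the last copy remains visible. The hardness of implicit $p$-dispersion on small PFs then follows.

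Section 2 defines the problems and Section 3 reviews earlier work. Section 4 contains three lemmas used in the reductions. Section 5 proves the main theorem, and Section 6 transfers it to other 0--1 problems. Section 7 deals with implicit $p$-dispersion. Section 8 discusses the limits of the results, and Section 9 concludes.

\section{Problem statement}

We write $\ii{a}{b}$ for the set of integers between $a$ and $b$. An instance $I$ of the \emph{bi-objective unconstrained combinatorial optimization} problem (BUCO) is a list of $m$ items. Each item is a pair (weight, value) of positive integers written in binary, and $|I|$ denotes the encoding length. A solution is any subset $X$ of items. Its \emph{point} is $(w(X),v(X))$, formed by its total weight and its total value.

A point $(w,v)$ \emph{dominates} a different point $(w',v')$ if $w\leqslant w'$ and $v\geqslant v'$. The PF, denoted $E(I)$, consists of the points of solutions that are dominated by no point of a solution. A solution is \emph{efficient} if its point is in $E(I)$. We put $n=|E(I)|$. Both coordinates increase strictly along the PF. Replacing $v$ by $-v$ gives the setting of \cite{Dupin}, with two minimized objectives and the same distances.

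\begin{definition}
An algorithm is \emph{output-polynomial} if its running time is bounded by a polynomial in $|I|+n$.
\end{definition}

We keep this term for algorithms that return only $p$ points. They are still allowed a time polynomial in the size of the whole PF.

Fix a Minkowski or Chebyshev distance $d$ and an exponent $\alpha>0$. For distinct points $y_1,\dots,y_p$ of the PF, listed by increasing weight, let $d_{ij}=d(y_i,y_j)^\alpha$. The five measures studied in \cite{Dupin} are:
\begin{center}
\begin{tabular}{ll}
\hline
Variant & Dispersion\\
\hline
Max-min (Mm) & $\min_{i<j}d_{ij}$\\
Max-Sum (MS) & $\sum_{i<j}d_{ij}$\\
Max-Sum-min (MSm) & $\sum_i\min_{j\neq i}d_{ij}$\\
Max-min-Sum (MmS) & $\min_i\sum_{j\neq i}d_{ij}$\\
Max-Sum-Neighbor (MSN) & $\sum_{i<p}d_{i,i+1}$\\
\hline
\end{tabular}
\end{center}

\begin{definition}[Implicit $p$-dispersion]
Given an instance $I$ and an integer $p$ with $2\leqslant p\leqslant n$, return $p$ distinct points of $E(I)$ with maximum dispersion. For $\kappa\geqslant1$, a $\kappa$-approximation returns $p$ distinct points of $E(I)$ whose dispersion is at least the optimum divided by $\kappa$.
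\end{definition}

An approximation must thus return points that are exactly non-dominated. The same definitions apply to other bi-objective problems.

\section{Related works}

\subsection{Selecting points in a PF}

Most complexity results on representative subsets assume that the PF is given. Besides \cite{Dupin}, this is the case for $p$-center problems \cite{DNT}, for uniformity and coverage measures \cite{BW}, and for Riesz energy with the Manhattan distance \cite{Emmerich}. Cabello \cite{Cabello} selects representatives of a skyline without computing it, from a point set that is listed in the input. When the solutions are described by a combinatorial problem, polynomial algorithms are known for approximate notions of dominance \cite{PY,BJV}. The points they return need not be non-dominated.

\subsection{Output-sensitive complexity of PFs}

The extreme supported points of a PF can be enumerated in time polynomial in their number and in the input size, if the number of objectives is fixed and weighted sums can be optimized in polynomial time \cite{BM}. For the whole PF, B\"okler, Ehrgott, Morris and Mutzel \cite{BEMM} proved that bi-objective shortest paths have no output-polynomial algorithm unless $\cP=\NP$. They encode a knapsack instance by paths, and add two routes that dominate every path which is not a knapsack solution. We borrow this idea of two guarding points. In BUCO, however, the guards are subsets of items, which combine freely with all the other items. The complexity of BUCO is discussed as an open problem in \cite{Dagstuhl}.

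\subsection{The Nemhauser--Ullmann algorithm}

The algorithm of \cite{NU} computes the PF of the first $i$ items for $i=1,\dots,m$. Beier and V\"ocking \cite{BV} showed that all these PFs have polynomial expected size on random instances. In the worst case, adding items may shrink a PF. Nikoleit, Anand, Naredla and R\"oglin \cite{NANR} used this phenomenon to show that the Nemhauser--Ullmann algorithm is not output-polynomial. Their result is unconditional and concerns that algorithm. Ours assumes $\cP\neq\NP$ and concerns all algorithms.

\subsection{Summary of contributions}

Table \ref{tab:results} compares the explicit and implicit settings.

\begin{table}[ht]
\caption{Results of this paper (in bold). ``Hard'' means that no output-polynomial algorithm exists unless $\cP=\NP$. The last line is for the Euclidean distance and $\alpha=1$.}\label{tab:results}
\small
\begin{tabular}{|l|l|l|l|}
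\hline
Task & PF given \cite{Dupin} & BUCO & Spanning trees\\
\hline
Enumerating the PF & -- & \textbf{hard} & \textbf{hard}\\
Mm, $p=3$, exact & $O(n)$ & \textbf{hard} & \textbf{hard}\\
Mm, $p$ in the input, any factor & $O(pn\log n)$ & \textbf{hard} & \textbf{hard}\\
Five variants, $p=3$, factor $1.2$ & $O(n)$ & not settled here & \textbf{hard}\\
\hline
\end{tabular}
\end{table}

\section{Intermediate results}

All reductions start from Subset Sum, which is $\NP$-complete \cite{GJ}. We are given positive integers $a_1,\dots,a_q$ and $b\leqslant\sum_i a_i$. The instance is \emph{positive} if some subset of the $a_i$ has sum $b$. We work with rational data and scale them to integers at the end.

We first make the numbers close to an arithmetic progression. Let
\[
N=4q,\qquad k=2q,\qquad \sigma=N(N+1)^2,\qquad \eps=\frac1{1+\sum_i a_i}.
\]
Put $\varphi_{4i-3}=a_i$ for $i\in\ii1q$, and $\varphi_\ell=0$ for the other $\ell\in\ii1N$. Define
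\[
s_\ell=N^2+2\ell+\eps\varphi_\ell\quad(\ell\in\ii1N),\qquad t=kN^2+8q^2+2q+\eps b.
\]
These numbers, like all integers, are multiples of $\eps$.

\begin{lemma}\label{lem:numbers}
The following properties hold.
\begin{enumerate}
\item[(i)] $1<s_{\ell+1}-s_\ell<3$ for all $\ell<N$, and $s_1+\dots+s_N<\sigma$.
\item[(ii)] $s_1+\dots+s_k<t<s_1+\dots+s_{k+1}$. In particular, $t+\eps\leqslant\sigma$.
\item[(iii)] Some $k$ of the numbers $s_\ell$ have sum $t$ if and only if the Subset Sum instance is positive.
\end{enumerate}
\end{lemma}

\begin{pf}
We have $\eps\sum_\ell\varphi_\ell<1$. This gives the bounds on the gaps, and also $s_\ell<(N+1)^2$, whence (i). For (ii),
\[
s_1+\dots+s_k<kN^2+4q^2+2q+1<t<kN^2+11q^2<(k+1)N^2,
\]
and each $s_\ell$ exceeds $N^2$.

If a subset of the $s_\ell$ has sum $t$, comparing fractional parts shows that its numbers $\varphi_\ell$ have sum $b$. Conversely, take a subset of the $a_i$ with sum $b$. For each $i$, select the indices $4i-3$ and $4i$ if $a_i$ is in this subset, and the indices $4i-2$ and $4i-1$ otherwise. In both cases the two indices add up to $8i-3$. As $2\sum_{i=1}^q(8i-3)=8q^2+2q$, the $k$ selected numbers have sum $t$.
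\end{pf}

Given a positive integer $\Pi$, the \emph{core} $H$ consists of the items
\[
H_\ell=(s_\ell,\ \Pi+s_\ell),\qquad \ell\in\ii1N .
\]
A \emph{prefix} is one of the $N+1$ sets $\{H_1,\dots,H_\ell\}$ with $\ell\in\ii0N$.

\begin{lemma}\label{lem:core}
A set $J\subseteq H$ satisfies $w(J)\leqslant t$ and $v(J)\geqslant k\Pi+t$ if and only if $|J|=k$ and $w(J)=t$. Such a set is never a prefix. It exists if and only if the Subset Sum instance is positive.
\end{lemma}

\begin{pf}
By Lemma \ref{lem:numbers}(ii), $w(J)\leqslant t$ implies $|J|\leqslant k$. Then $v(J)=|J|\Pi+w(J)\leqslant k\Pi+t$, with equality exactly when $|J|=k$ and $w(J)=t$. The other statements follow from Lemma \ref{lem:numbers}(ii) and (iii).
\end{pf}

The core alone may have an exponential PF. The next lemma is our means of hiding it. Consider a problem whose solutions are the pairs $(J,Y)$, where $J\subseteq H$ is arbitrary and $Y$ belongs to a family $\mathcal Y$. The weights and values of $J$ and $Y$ add up. A solution is \emph{beaten} if another solution has no greater weight and a strictly greater value. Efficient solutions are not beaten.

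\begin{definition}
An element $Y\in\mathcal Y$ has a \emph{step} if some $Y'\in\mathcal Y$ satisfies
\[
w(Y')\leqslant w(Y)+1\quad\text{and}\quad v(Y')\geqslant v(Y)+3 .
\]
It has a \emph{drop} if some $Y'\in\mathcal Y$ satisfies
\[
w(Y')\leqslant w(Y)-\sigma\quad\text{and}\quad v(Y')\geqslant v(Y)-\Pi .
\]
\end{definition}

\begin{lemma}\label{lem:exchange}
If $Y$ has a step or a drop and $J$ is not a prefix, then $(J,Y)$ is beaten.
\end{lemma}

\begin{pf}
There is an index $\ell$ with $H_\ell\notin J$ and $H_{\ell+1}\in J$. Let $g=s_{\ell+1}-s_\ell$, so that $1<g<3$.

In the case of a step, replace $Y$ by $Y'$ and $H_{\ell+1}$ by $H_\ell$. The weight changes by at most $1-g<0$, and the value by at least $3-g>0$.

In the case of a drop, replace $Y$ by $Y'$ and add $H_\ell$. The weight changes by at most $s_\ell-\sigma<0$, and the value by at least $s_\ell>0$.
\end{pf}

\section{Small knapsack PFs are hard to enumerate}\label{sec:main}

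We now construct a set $K$ of auxiliary items such that every subset of $K$, with one exception, has a step or a drop. Define the integers
\begin{align*}
L&=3\sigma, & W&=\tfrac12L(L+1)+2\sigma, & \omega&=3W,\\
\Pi&=4\omega, & \Lambda&=4N\Pi, & V&=(L+1)\Lambda+\tfrac32L(L+1),\\
r&=64N(L+1)+5, & w_0&=2W+1, & v_0&=2V+3 .
\end{align*}
Let $H$ be the core for this value of $\Pi$. The \emph{target point} is
\[
y^*=(w^*,v^*)=(w_0+t,\ v_0+k\Pi+t),
\]
and we set
\[
\beta=v^*-\eps/2-(V-\Lambda)-v(H).
\]
The items of $K$ are listed in Table \ref{tab:items}. The instance $I$ consists of $H\cup K$.

\begin{table}[ht]
\caption{The auxiliary items.}\label{tab:items}
\begin{tabular}{llll}
\hline
Item & Indices & Weight & Value\\
\hline
$A_j$ & $j\in\ii1L$ & $j$ & $\Lambda+3j$\\
$Q$ & & $2\sigma$ & $\Lambda$\\
$C$ & & $W+1$ & $V+3$\\
$B$ & & $W+1+t+\eps$ & $\beta$\\
$D_j$ & $j\in\ii{\omega}{r\omega}$ & $j$ & $4V+3j$\\
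$Z_j$ & $j\in\ii1r$ & $\omega$ & $\Pi$\\
\hline
\end{tabular}
\end{table}

Write $A=\{A_1,\dots,A_L\}$ and $S=A\cup\{Q\}$. The point of $S$ is $(W,V)$. The exceptional subset will be $Y_0=S\cup\{C\}$, whose point is $(w_0,v_0)$. The item $B$ produces the two guarding points. The items $D_j$ and $Z_j$ are too heavy to matter near $y^*$, and serve to keep the rest of the PF small.

All weights are multiples of $\eps$. So are all values except $\beta$, which is a multiple of $\eps/2$. We will use four inequalities:
\begin{align}
w^*&<\omega, \label{eq:heavy}\\
2v(H)&<\Lambda, \label{eq:lambda}\\
v(S\cup\{B,C\})&\leqslant 4V, \label{eq:fourV}\\
4V+3&\leqslant r\omega. \label{eq:r}
\end{align}
Inequality (\ref{eq:heavy}) follows from $1+t<2\sigma<W$. Inequality (\ref{eq:lambda}) follows from $v(H)<N\Pi+\sigma<(N+1)\Pi$. Next,
\[
\beta=V+3+\Lambda-\bigl(v(H)-k\Pi-t\bigr)-\eps/2,
\]
and $0\leqslant v(H)-k\Pi-t<\Lambda$. Hence $0<\beta\leqslant V+\Lambda+3$, which gives (\ref{eq:fourV}) because $V\geqslant\Lambda+6$. Finally, $V\leqslant16N(L+1)\omega+\omega$, so that $4V\leqslant(r-1)\omega$ and (\ref{eq:r}) holds.

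\begin{prop}\label{prop:moves}
In the family of all subsets of $K$, every $Y\neq Y_0$ has a step or a drop.
\end{prop}

\begin{pf}
We use the first of the following cases that applies to $Y$.
\begin{enumerate}
\item \emph{$Y$ contains an item $Z_j$.} Removing it is a drop, since $\omega\geqslant\sigma$.
\item \emph{$Y$ contains an item $D_j$.} Take $j$ maximal. If $j<r\omega$, replacing $D_j$ by $D_{j+1}$ is a step. If $j=r\omega$, replace $D_j$ by all of $Z_1,\dots,Z_r$, none of which is in $Y$. The weight is unchanged. The value increases by $4r\omega-(4V+3r\omega)\geqslant3$, by (\ref{eq:r}). This is a step.
\item \emph{$A\not\subseteq Y$.} Take $j$ minimal with $A_j\notin Y$. If $j=1$, adding $A_1$ is a step. Otherwise, replacing $A_{j-1}$ by $A_j$ is a step.
\item \emph{$Q\notin Y$.} Replace $A_L$ by $Q$. The weight decreases by $\sigma$, and the value decreases by $3L\leqslant\Pi$. This is a drop.
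\item \emph{$C\notin Y$.} Here $S\subseteq Y$, and replacing $S$ by $C$ is a step.
\item \emph{$B\in Y$.} Here $Y=S\cup\{B,C\}$, whose weight exceeds $3W=\omega$. By (\ref{eq:fourV}), replacing $Y$ by $\{D_\omega\}$ is a step.
\end{enumerate}
If no case applies, then $Y=Y_0$.
\end{pf}

The auxiliary items give no other way of reaching the target.

\begin{prop}\label{prop:window}
A solution $X$ satisfies $w(X)\leqslant w^*$ and $v(X)\geqslant v^*$ if and only if $X=Y_0\cup J$, where $J\subseteq H$, $|J|=k$ and $w(J)=t$. Its point is then $y^*$.
\end{prop}

\begin{pf}
A set of the stated form has point $y^*$. Conversely, let $w(X)\leqslant w^*$ and $v(X)\geqslant v^*$. By (\ref{eq:heavy}), $X$ contains no item $D_j$ or $Z_j$.

Suppose that $B\in X$. Both $\{B,C\}$ and $\{B\}\cup S$ are heavier than $w^*$. Hence $X$ misses $C$ and at least one item of $S$. Every item of $S$ has value at least $\Lambda$, so
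\[
v(X)\leqslant\beta+(V-\Lambda)+v(H)=v^*-\eps/2,
\]
a contradiction.

Thus $X\subseteq Y_0\cup H$. If $X$ missed an item of $Y_0$, its value would be at most $v_0-\Lambda+v(H)<v_0$. Hence $X=Y_0\cup J$ with $J\subseteq H$, and Lemma \ref{lem:core} applies to $J$.
\end{pf}

Call a solution $X$ \emph{regular} if $X\cap H$ is a prefix. The two \emph{guards} are the regular solutions
\[
X^-=A\cup\{B\}\cup H,\qquad X^+=S\cup\{B\}.
\]
They satisfy
\begin{align}
w(X^-)&\leqslant w_0, & v(X^-)&=v^*-\eps/2, \label{eq:left}\\
w(X^+)&=w^*+\eps, & v(X^+)&>v_0+v(H)\geqslant v^*. \label{eq:right}
\end{align}
Indeed, $w(X^-)=w_0+(t+\eps)+w(H)-2\sigma$, and both $t+\eps$ and $w(H)$ are at most $\sigma$. Also $v(X^+)=v^*-\eps/2+\Lambda-v(H)$, which exceeds $v_0+v(H)$ by (\ref{eq:lambda}). The two equalities come from the definition of $B$.

\begin{prop}\label{prop:regular}
A solution that is not beaten is regular or has point $y^*$.
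\end{prop}

\begin{pf}
Let $X$ be neither beaten nor regular. By Lemma \ref{lem:exchange} and Proposition \ref{prop:moves}, $X=Y_0\cup J$ with $J\subseteq H$. In particular $w(X)\geqslant w_0$ and $v(X)\leqslant v_0+v(H)$.

If $w(X)>w^*$, then $w(X)\geqslant w^*+\eps$, and $X^+$ beats $X$ by (\ref{eq:right}). If $v(X)<v^*$, then $v(X)\leqslant v^*-\eps$ because $B\notin X$, and $X^-$ beats $X$ by (\ref{eq:left}). Hence $w(X)\leqslant w^*$ and $v(X)\geqslant v^*$, and Proposition \ref{prop:window} applies.
\end{pf}

\begin{theorem}\label{th:main}
From a Subset Sum instance with $q$ numbers, one can compute in polynomial time a BUCO instance $I$ with $\Theta(q^{10})$ items, a set $E_0$ of $O(q^{21})$ points together with a solution for each, and a point $y^*\notin E_0$, such that:
\begin{enumerate}
\item[(i)] no point of $E_0\cup\{y^*\}$ dominates another;
\item[(ii)] $E(I)=E_0\cup\{y^*\}$ if the Subset Sum instance is positive, and $E(I)=E_0$ otherwise.
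\end{enumerate}
\end{theorem}

\begin{pf}
We use the instance constructed above. We have $L=\Theta(q^3)$, $\omega=\Theta(q^6)$ and $r=\Theta(q^4)$. There are thus $\Theta(q^{10})$ items, and all data have polynomial encoding length. The items of $K\setminus\{B\}$ have integer weights, with total $T=O(q^{20})$. Consequently, regular solutions have at most $2(N+1)(T+1)=O(q^{21})$ different weights.

Let $E_0$ be the set of non-dominated points among the points of regular solutions. It has at most one point of each weight. To compute it, run the classical knapsack dynamic program on $K\setminus\{B\}$. This gives a subset of maximum value for each attainable weight in $\ii0T$. Combine each of these subsets with each prefix, with and without $B$, and discard the dominated points. This takes polynomial time.

We prove (i). By Proposition \ref{prop:window} and Lemma \ref{lem:core}, the point of a regular solution neither equals nor dominates $y^*$. Now let $(w,v)$ be the point of a solution, and suppose that $y^*$ dominates it. If $w>w^*$, then $w\geqslant w^*+\eps$, and the point of $X^+$ dominates $(w,v)$. Otherwise $w=w^*>w_0$ and $v\leqslant v^*-\eps/2$, and the point of $X^-$ dominates $(w,v)$. Since both guards are regular, $(w,v)\notin E_0$.

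We prove (ii). By Proposition \ref{prop:window} and Lemma \ref{lem:core}, $y^*$ is the point of a solution exactly when the Subset Sum instance is positive. Let $R$ consist of the points of regular solutions, together with $y^*$ in the positive case. By Proposition \ref{prop:regular}, $E(I)\subseteq R$. Every other point of $R$ is dominated by a point of $E(I)$. So $E(I)$ is the set of non-dominated points of $R$, and (ii) follows from (i).

Multiplying all weights and values by the integer $2/\eps$ makes the data integral.
\end{pf}

\begin{coro}\label{cor:buco}
The PF of BUCO can be enumerated in output-polynomial time if and only if $\cP=\NP$. This remains true if the time may also depend polynomially on the number of efficient solutions.
\end{coro}

\begin{pf}
On the instances of Theorem \ref{th:main}, an output-polynomial algorithm runs in polynomial time. Checking whether it returns $y^*$ decides Subset Sum. Conversely, if $\cP=\NP$, the successor of a point $(w,v)$ on the PF is found in polynomial time: minimize the weight subject to a value of at least $v+1$, then maximize the value for that weight.

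For the second statement, take the integral instance $I$. Multiply all values by $2^m$, and add $2^{i-1}$ to the value of the $i$-th item. Strict inequalities between values of solutions are preserved, so an efficient solution of the new instance is not beaten in $I$. By Proposition \ref{prop:regular}, efficient solutions have only $O(q^{21})$ different weights. Distinct solutions now have distinct values, so there is at most one efficient solution per weight. The Subset Sum instance is positive exactly when the new PF has a point of weight at most $w^*$ and value at least $2^mv^*$.
\end{pf}

\noindent\textbf{Remark}: Taking capacity $w^*$ and value threshold $v^*$ shows that the ordinary knapsack problem is $\NP$-hard on instances with $m$ items and $O(m^{2.1})$ non-dominated points.

\section{Hardness extends to 0--1 problems with many solutions}

Let $\mathcal C$ be a class of sets $F\subseteq\{0,1\}^M$, each given by a description, such as a graph for the set of its spanning trees. The \emph{bi-objective problem over $\mathcal C$} has as input a description of some $F\in\mathcal C$ and two integer vectors $c^1,c^2$ of arbitrary signs. It minimizes $(c^1\cdot x,\ c^2\cdot x)$ over $x\in F$.

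A set of $m$ coordinates is \emph{shattered} by $F$ if the projection of $F$ on these coordinates is $\{0,1\}^m$. The Sauer--Shelah lemma \cite{Sauer,Shelah} states that if $F$ shatters no set of $m$ coordinates, then $|F|\leqslant\sum_{i<m}\binom Mi$. Embedding BUCO in particular problems is standard, and shattering gives a common form to these embeddings.

\begin{theorem}\label{th:transfer}
Suppose that the PF of the bi-objective problem over $\mathcal C$ can be enumerated in output-polynomial time.
\begin{enumerate}
\item[(i)] If a member of $\mathcal C$ and $m$ coordinates that it shatters can be constructed in time polynomial in $m$, then $\cP=\NP$.
\item[(ii)] If, for every $m$, some member of $\mathcal C$ has at least $2^m$ elements, while its dimension and description length are polynomial in $m$, then $\NP\subseteq\cP/\mathrm{poly}$.
\end{enumerate}
\end{theorem}

\begin{pf}
Let $I$ be a BUCO instance with items $(w_i,v_i)$, $i\in\ii1m$, and let $F$ shatter $m$ coordinates. Give the $i$-th of these coordinates the costs $(w_i,-v_i)$, and give all other coordinates the costs $(0,0)$. The attainable cost vectors are exactly the points of $I$, with the second coordinate negated. Statement (i) thus follows from Theorem \ref{th:main}.

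For (ii), take a member $F$ with at least $2^{m^2}$ elements, whose dimension $M$ and description length are polynomial in $m$. For large $m$ we have $2^{m^2}>(M+1)^m\geqslant\sum_{i<m}\binom Mi$, so $F$ shatters $m$ coordinates. These sets $F$ and their shattered coordinates, for all $m$ up to a polynomial bound, form an advice of polynomial length. With this advice, the same reduction decides Subset Sum in polynomial time.
\end{pf}

\begin{coro}\label{cor:trees}
Unless $\cP=\NP$, the PF cannot be enumerated in output-polynomial time for the following bi-objective problems, even with positive costs: spanning trees, even in cactus graphs; assignment; and selection of a prescribed number of elements from a set.
\end{coro}

\begin{pf}
In a chain of $m$ triangles, one edge from each triangle gives a set shattered by the spanning trees. In a $2m\times2m$ assignment problem, the cells $(2i,2i)$ are shattered, as one sees by choosing a matching in each diagonal $2\times2$ block. The $m$-element subsets of a $2m$-element set shatter any $m$ elements. Theorem \ref{th:transfer}(i) applies in each case. All feasible solutions have the same cardinality, so adding a constant to every cost only translates the PF.
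\end{pf}

\section{Implicit $p$-dispersion is hard on small PFs}

Selecting a few points could conceivably be easier than enumerating the PF. For $p=2$ it is: the two extreme points are optimal \cite{Dupin}, and in BUCO they are given by the empty set and the full set. Hardness starts at $p=3$.

\begin{theorem}\label{th:disp}
Fix a Minkowski or Chebyshev distance and $\alpha>0$. Unless $\cP=\NP$, no output-polynomial algorithm for implicit Max-min $p$-dispersion in BUCO
\begin{enumerate}
\item[(i)] is exact for $p=3$; or
\item[(ii)] is a $2^{m^c}$-approximation when $p$ is part of the input, even if $p\leqslant\sqrt n$. Here $m$ is the number of items and $c$ is any fixed positive integer.
\end{enumerate}
\end{theorem}

\begin{pf}
Let $I$, $E_0$ and $y^*=(w^*,v^*)$ be given by Theorem \ref{th:main}, with integral data.

(i) Let $(T_w,T_v)$ be the point of the full set of items, and let $u=T_w+T_v+1$. Add the two items
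\[
G=(u-w^*,\ 4u-v^*),\qquad G'=(4u-T_w+w^*,\ u-T_v+v^*).
\]
The new PF is contained in $E(I)+\{0,G,G',G+G'\}$, so its size is polynomial. Its extreme points are $(0,0)$ and $(5u,5u)$. The point $z=y^*+G=(u,4u)$ lies at the same distance $\rho$ from both.

We claim that every point of the new PF other than $z$ is either smaller than $z$ in both coordinates, or larger than $z$ in both.
\begin{itemize}
\item The points of $E(I)$ are smaller in both.
\item The points of $E(I)+G+G'$ are larger in both.
\item For the points of $E_0+G$, the claim is Theorem \ref{th:main}(i).
\item The points of $E(I)+G'$ have weight above $3u$ and value below $2u$. They are dominated by $G$.
\end{itemize}
Consider three points of the PF whose middle point is not $z$. If the middle point is smaller than $z$, its distance to the first point is less than $\rho$. If it is larger, its distance to the third point is less than $\rho$. Such a triple has dispersion less than $\rho^\alpha$.

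If the Subset Sum instance is positive, then $z$ is attained, and by the claim it is non-dominated. With the two extreme points it has dispersion $\rho^\alpha$, so every optimal selection contains $z$. Otherwise, the four cases above show that $z$ is not on the PF. An optimal selection thus decides Subset Sum.

(ii) Put $p=|E_0|+1$. Multiply the data of $I$ by an integer $\Gamma>p^2$, and add $p^2$ items equal to $(1,1)$. The resulting number $m$ of items does not depend on $\Gamma$. We choose $\Gamma$, with polynomially many bits, so that $(\Gamma/p^2)^\alpha>2^{m^c}$.

Consecutive points of $E(I)$ differ by at least $1$ in both coordinates. Hence the new PF is the union of the clusters
\[
\{\Gamma y+(j,j):\ j\in\ii{0}{p^2}\},\qquad y\in E(I).
\]
Its size is polynomial and exceeds $p^2$. Let $\delta=d((0,0),(1,1))$. A selection with two points in one cluster has dispersion at most $(p^2\delta)^\alpha$. In the positive case there are $p$ clusters, and the points $\Gamma y$ have dispersion at least $(\Gamma\delta)^\alpha$. The approximation must then meet $p$ different clusters. In the other case only $p-1$ clusters exist. This decides Subset Sum.
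\end{pf}

The embeddings of Corollary \ref{cor:trees} preserve distances, so Theorem \ref{th:disp} carries over to those three problems. For spanning trees, approximation is already hard for $p=3$, and for all five variants.

\begin{theorem}\label{th:trees}
Consider implicit $3$-dispersion for bi-objective spanning trees in cactus graphs with positive costs, with the Euclidean distance and $\alpha=1$. Unless $\cP=\NP$, there is no output-polynomial $\kappa$-approximation for any constant $\kappa$ smaller than the following bound:
\begin{center}
\begin{tabular}{lccccc}
\hline
Variant & Mm & MS & MSm & MmS & MSN\\
Bound & $\infty$ & $(1+\sqrt2)/2$ & $3/\sqrt2$ & $\sqrt2$ & $\sqrt2$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{pf}
We use the core $H$ of Section 4, this time with $\Pi=3\sigma$. Let $h=3\sigma+v(H)$, and let $\Gamma>3h$ be an integer. A solution consists of a set $J\subseteq H$ and exactly one of the following options:
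\[
(j,3j)\ \text{ and }\ (\Gamma+j,\ \Gamma+3j)\ \text{ for } j\in\ii0\sigma,\qquad
O^*=(\Gamma-t-\eps,\ h+\eps-k\Pi-t).
\]

This is a spanning tree problem. Take a cactus with one triangle per core item, and one more cycle with an edge per option. A spanning tree omits exactly one edge from each cycle. Label the edges of the $\ell$-th triangle by $(0,0)$, $(0,0)$ and $H_\ell$, and the edges of the last cycle by the options. An edge with label $(w,v)$ receives the costs $(-w,v)$. The costs of a tree are then a constant vector plus $(w,-v)$, where $(w,v)$ is the sum of the omitted labels. Scaling and adding a constant make all costs positive integers.

Every option other than $O^*$ has a step if $j<\sigma$, by increasing $j$. It has a drop if $j=\sigma$, by returning to $j=0$. By Lemma \ref{lem:exchange}, these options contribute at most $2(\sigma+1)(N+1)$ points to the PF.

Consider a solution $(J,O^*)$. If $w(J)>t$, its weight is at least $\Gamma$ and its value is less than $\Gamma$, so $(\Gamma,\Gamma)$ dominates its point. If $v(J)<k\Pi+t$, its value is at most $h$ and its weight exceeds $2\sigma$, so the attained point $(\sigma+w(H),h)$ dominates its point. Otherwise Lemma \ref{lem:core} applies: the Subset Sum instance is positive, and the point is $z=(\Gamma-\eps,h+\eps)$. Solutions using other options have value at most $h$ or weight at least $\Gamma$. Hence $z$ is on the PF exactly in the positive case, and the PF has polynomial size. It always has at least three points, namely $(0,0)$, $(1,3)$ and the point of largest value.

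Divide all coordinates by $\Gamma$. Up to errors $O(h/\Gamma)$, the point $z$ is at $(1,0)$, and every other point of the PF is at $(0,0)$ or $(1,1)$. Up to errors of the same order, the dispersions are:
\begin{center}
\begin{tabular}{lccccc}
\hline
 & Mm & MS & MSm & MmS & MSN\\
\hline
$z$ and the two extreme points & $1$ & $2+\sqrt2$ & $3$ & $2$ & $2$\\
a triple without $z$, at most & $0$ & $2\sqrt2$ & $\sqrt2$ & $\sqrt2$ & $\sqrt2$\\
\hline
\end{tabular}
\end{center}
Given $\kappa$ below the stated bound, take $\Gamma=\lceil\gamma h\rceil$ for a sufficiently large constant $\gamma$. A $\kappa$-approximation then selects $z$ if and only if the Subset Sum instance is positive.
\end{pf}

\section{Discussions}

\subsection{Dependence on the size of the PF}

Sort the items of a BUCO instance by decreasing ratio of value to weight. Each of the $m+1$ initial segments maximizes $v-\lambda w$ for some $\lambda>0$, and is therefore efficient. Hence $m<n$, and exhaustive search computes the PF in time $2^n|I|^{O(1)}$.

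Under the Exponential Time Hypothesis, Subset Sum with $q$ numbers cannot be solved in time $2^{o(q)}$ times a polynomial. This follows from the sparsification lemma \cite{IPZ} and the usual reduction from 3-SAT. Theorem \ref{th:main} then excludes time $2^{o(n^{1/21})}|I|^{O(1)}$. Under this hypothesis, the dependence on $n$ is thus exponential in a power of $n$. We have not tried to optimize that power.

\subsection{Role of large numbers and of exact dominance}

Both features are needed. If the weights are polynomially bounded integers, dynamic programming enumerates the PF of BUCO in polynomial time, and the algorithms of \cite{Dupin} apply. If dominance is relaxed by a factor $1+\eta$, an approximate PF can be computed in time polynomial in $|I|$ and $1/\eta$ \cite{PY}. Our results are worst-case statements, and are compatible with the good behaviour of random instances \cite{BV}.

\subsection{Using a solver for constrained problems}

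Suppose that the objectives take integer values in $\ii0U$, with $U\geqslant2$. Suppose also that a solver returns, for any bound, the heaviest non-dominated point whose weight is within that bound, or reports that none exists. Then Euclidean Max-min $p$-dispersion can be solved exactly with $O(p\log^2U)$ calls, whatever $n$ is.

Indeed, distances from a point increase along the PF. The first later point at squared distance at least a given threshold is thus found by bisection on the weight bound. The greedy scan of \cite[Algorithm 4]{Dupin} then tests one threshold with $O(p\log U)$ calls. A second bisection finds the largest feasible threshold in $\ii{0}{2U^2}$. The obstacle to implicit selection therefore lies in the individual solver calls. Theorem \ref{th:main} shows that one such call remains $\NP$-hard when all but at most one of the non-dominated points are known.

\section{Conclusion and perspectives}

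Unless $\cP=\NP$, the PF of the unconstrained bi-objective knapsack problem cannot be enumerated in output-polynomial time. The same holds for bi-objective spanning trees, assignments and fixed-cardinality selection. The polynomial algorithms for Max-min $p$-dispersion in a given planar PF have no output-polynomial implicit counterpart for these problems, already for $p=3$. For spanning trees and Euclidean distances, this holds for all five dispersion variants, and also for approximation within a factor $1.2$.

Some questions are left open. For BUCO with fixed $p$, we prove hardness only for the exact Max-min problem. The best approximation factor achievable in output-polynomial time is unknown to us, as is the complexity of the four other variants. It would also be useful to identify conditions on the objective coefficients, beyond small integers and random perturbations, under which a small PF can be computed quickly.

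\end{document}
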